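\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Exact Storage Capacity of Square-lattice Neural Networks at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many patterns a network of binary neurons on the square lattice can retrieve at positive temperature, with symmetric nearest-neighbor interactions and no external field. Patterns and interactions may have any translation-invariant ergodic joint law with interactions of finite mean. We prove that there are at most three thermodynamic phases up to global spin reversal, so no such learning rule retrieves more than three patterns. Three is attained, at any prescribed temperature, by a randomized rule whose interactions are unbounded but have exponential tails. For the Hebb rule with the Ising-distributed patterns of Nishimori, Whyte and Sherrington, we prove that the capacity is exactly one. With two or more patterns no phase singles out a pattern, and if the patterns have no long-range order, all overlaps vanish.
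\end{abstract}

\maketitle

\section{Introduction}

The Hopfield model \cite{Hopfield} describes associative memory by an Ising system whose interactions are built from $p$ binary patterns. A pattern is retrieved when the system has a thermodynamic phase correlated with it. If all $N$ neurons interact, the Hebb rule stores a number of patterns proportional to $N$ \cite{Amit}.

Much less is known when only nearest neighbors interact. Nishimori, Whyte and Sherrington \cite{NWS} obtained qualitative phase diagrams for such networks, with patterns drawn from a ferromagnetic Ising model. Koyama \cite{Koyama} asked for the value of the capacity on the square lattice. He compared the energies of a stored pattern and of the uniform configuration, and argued with the help of simulations and of those diagrams that there is no retrieval phase for $p\ge3$. He left $p=2$ open. He also suggested that the obstruction lies in the geometry of the network, so that better learning rules would help little.

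In this paper we settle these questions at every positive temperature. For the Hebb rule, retrieval fails for all $p\ge2$ (Theorem~\ref{thm:hebb}). For general translation-invariant ergodic rules, which may be nonlocal and randomized, the capacity is exactly three (Theorems~\ref{thm:three} and \ref{thm:sharp}). The rule attaining three uses unbounded interactions. We also obtain a bound for finite networks that needs no translation invariance (Corollary~\ref{cor:any}).

The upper bound is a theorem on planar Ising models. For \emph{any} stationary interactions, of either sign, there are at most three spin-reversed pairs of translation-covariant pure states. For the homogeneous ferromagnet there is at most one pair \cite{Aizenman,Higuchi}. H\"aggstr\"om and Mester \cite{HM} constructed a stationary percolation with two infinite clusters that survive thinning, and ferromagnetic interactions on these give two pairs. Mester \cite{Mester} showed that three such clusters cannot coexist. Our example obtains a third pair from frustration. For the spin glass with independent continuous interactions at zero temperature, Newman and Stein \cite{NS} showed that two metastate ground states differ by at most one domain wall; see Pei \cite{Pei} for a related cluster bound at positive temperature. We know of no earlier bound on the number of states for general stationary interactions.

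The proof combines the uniqueness theorem of Burton and Keane \cite{BK} with the order-disorder variables of Kadanoff and Ceva \cite{KC}. Pfaffian formulas for a single planar Ising measure are classical \cite{GBK} and have two-replica proofs \cite{ADTW,EHL}. The proof in \cite{EHL} builds on Sheffield's cluster swapping \cite{Sheffield}, as does ours. We need a bilinear identity between two \emph{different} infinite-volume states. It resembles the matchgate identities, which give rank obstructions in complexity theory \cite{Fu}. The Hebb rule with $p=3$ is borderline for our bound, and there we also use the fluctuation argument of Aizenman and Wehr \cite{AW}.

Section~\ref{sec:def} defines the system. Section~\ref{sec:generic} treats general learning rules, and Sec.~\ref{sec:hebb} treats the Hebb rule. Section~\ref{sec:concl} discusses the results.

\section{Definition of the system}\label{sec:def}

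The neurons are $S_i=\pm1$, $i\in\Z^2$, and the Hamiltonian is
\begin{equation}
H=-\sum_{e}J_eS_e,\qquad S_e=S_iS_j\quad\text{for a nearest-neighbor bond }e=\langle ij\rangle .
\end{equation}
Throughout, $0<\beta=1/T<\infty$. We put $\Lambda_n=[-n,n]^2\cap\Z^2$ and $N=|\Lambda_n|$. The patterns are $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$.

A \emph{network} is a translation-invariant ergodic law of $(\xi,J)$ with $[|J_e|]<\infty$, where $[\cdots]$ is the average over this law. An \emph{equilibrium} is a translation-invariant law $Q$ of $(\xi,J,S)$ that extends it, such that the law of $S$ given $(\xi,J)$ is a Gibbs measure for $J$. A \emph{phase} is an ergodic equilibrium. Its overlap vector is
\begin{equation}
m(Q)=Q(\xi_0S_0)=\lim_{n\to\infty}m_{\Lambda_n}\quad Q\text{-a.s.},\qquad
m_{\Lambda_n}=\frac1N\sum_{i\in\Lambda_n}\xi_iS_i .
\end{equation}
A phase \emph{retrieves} pattern $\mu$ if $m^\mu\ne0$ and $|m^\mu|>|m^\nu|$ for all $\nu\ne\mu$. A network retrieves a pattern if one of its phases does. A minus sign before a phase or a Gibbs measure denotes its image under $S\to-S$.

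The \emph{Hebbian network} of \cite{NWS,Koyama} has
\begin{equation}\label{eq:hebb}
J_{ij}=\frac1{\sqrt p}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{equation}
Its patterns are independent samples of the ferromagnetic Ising model with coupling $K=J_0/\sqrt p\ge0$. This model has a unique Gibbs measure for $K\le K_c=\frac12\log(1+\sqrt2)$, and $K=0$ gives uniformly random patterns. For $K>K_c$ we use the plus state; reversing a whole pattern does not change (\ref{eq:hebb}). In all cases the pattern law is mixing.

We use the following standard facts (see \cite{Georgii}, Chaps.~4, 7 and 14).
\begin{itemize}
\item[(G1)] Extremal Gibbs measures, called \emph{pure states}, are tail trivial, and distinct ones are mutually singular. In a pure state, the covariance of a fixed local function with a function $g$ of the spins outside $\Lambda_n$ tends to zero, uniformly over $|g|\le1$.
\item[(G2)] Every Gibbs measure is a unique mixture of pure states, and this decomposition commutes with translations. Under an invariant law, invariant events agree a.s.\ with tail events. In particular, the ergodic components of an equilibrium are phases.
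\item[(G3)] Consider finite-volume Gibbs measures $\gamma$ in growing squares, with any boundary conditions and with fields tending to zero. View them from a uniformly chosen site, and suppose that the interactions so viewed are tight. Then every limit law of $(\xi,J,\gamma)$ is translation invariant, and under it $\gamma$ is a Gibbs measure for $J$. This follows from continuity of the Dobrushin--Lanford--Ruelle (DLR) equations.
\end{itemize}

\section{Generic bound on the number of phases}\label{sec:generic}

\begin{theorem}\label{thm:three}
Let $T>0$. Suppose that $(J,\rho_0,\rho_1,\rho_2,\rho_3)$ has a translation-invariant law and that each $\rho_a$ is a.s.\ a pure state for $J$. Then a.s.\ $\rho_a=\pm\rho_b$ for some $a\ne b$.

Consequently, every network has at most three phases up to spin reversal, and retrieves at most three patterns.
\end{theorem}

\begin{theorem}\label{thm:sharp}
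For every $T>0$ there are $m>0$ and a network with three independent uniformly random patterns that has phases with overlaps $(m,0,0)$, $(0,m,0)$ and $(0,0,m)$. Its interactions satisfy $[e^{\epsilon|J_e|}]<\infty$ for some $\epsilon>0$.
\end{theorem}

\subsection{An identity between two Gibbs measures}

Let $\rho,\rho'$ be Gibbs measures for the same $J$. Sample $(S,S')$ from $\rho\otimes\rho'$ and put $q_i=S_iS_i'$. Call the pair $(\rho,\rho')$ \emph{thin} if a.s., for every finite set $B$, each of $\{q=1\}\setminus B$ and $\{q=-1\}\setminus B$ has at most one infinite connected component.

\begin{lemma}\label{lem:thin}
If $(J,\rho,\rho')$ has a translation-invariant law, then $(\rho,\rho')$ is a.s.\ thin.
\end{lemma}

\begin{pf}
The averaged law of $q$ is translation invariant. It has finite energy: given $q$ outside a finite set, every configuration inside has positive probability. By the Burton--Keane theorem \cite{BK}, such a process has a.s.\ at most one infinite cluster of each sign. If $\{q=1\}\setminus B$ had two infinite components with positive probability, setting $q=-1$ on $B$ would contradict this. The other sign is treated in the same way.
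\end{pf}

We identify each bond with its dual bond, and each face with its center. A \emph{corner} $c=(v,f)$ is the segment from a site $v$ to an adjacent face $f$. The \emph{comb} is the dual tree formed by the line $\R\times\{-\frac12\}$ and the teeth $\{x+\frac12\}\times[-\frac12,\infty)$, $x\in\Z$.

The corners with $v$ in the half-plane $\mathbb H=\Z\times\{0,1,\dots\}$ are attached to the comb. We order them tooth by tooth from left to right, going up the left side of each tooth and then down its right side. Horizontal translations preserve this order.

Let $A$ be an even finite set of these corners. Let $\Gamma_A$ be the unique finite set of comb bonds whose odd-degree vertices are the faces occurring an odd number of times in $A$. Then $\Gamma_{A\triangle R}=\Gamma_A\triangle\Gamma_R$. Define the local function
\begin{equation}
\Psi_A(S)=\prod_{(v,f)\in A}S_v\;\exp\Big(-2\beta\sum_{e\in\Gamma_A}J_eS_e\Big).
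\end{equation}

\begin{lemma}\label{lem:id}
Let $(\rho,\rho')$ be thin, let $n\ge4$ be even, and let $c_1<\dots<c_n$ be corners, identified with their indices. Then
\begin{equation}\label{eq:id}
\sum_{A\subset\{1,\dots,n\},\ |A|\ \mathrm{even}}(-1)^{\sum_{l\in A}l}\,\rho(\Psi_A)\,\rho'(\Psi_{A^c})=0 .
\end{equation}
\end{lemma}

\begin{pf}
Write $c_l=(v_l,f_l)$ and call these corners \emph{marked}. Put $\Gamma=\Gamma_{\{1,\dots,n\}}$ and $F_A=\Psi_A(S)\Psi_{A^c}(S')$, and let $\langle\cdots\rangle$ be the average under $\rho\otimes\rho'$. Let $t_e$ and $s^A_e$ equal $-1$ on $\Gamma$ and on $\Gamma_A$ respectively, and $1$ elsewhere. Call $e$ \emph{open} if $t_eq_e=1$ and \emph{closed} otherwise. We have
\[
F_A=\prod_{l=1}^nS_{v_l}\prod_{l\notin A}q_{v_l}\;
\exp\Big(\beta\sum_eJ_e\big\{s_e^A(S_e+t_eS'_e)-S_e-S'_e\big\}\Big),
\]
and $S_e+t_eS_e'=0$ on closed bonds.

Let $U$ be a finite set of sites with edge boundary $\partial U$, and let $R$ be an even set of indices. Let $\mathcal E$ be an event determined by $q$ on which $\partial U$ and $\Gamma_R$ contain the same open bonds. Reversing both $S$ and $S'$ on $U$ preserves $q$. By the DLR equations, this change of variables has density $\exp(-2\beta\sum_{e\in\partial U}J_e(S_e+S_e'))$. Hence
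\begin{equation}\label{eq:switch}
\langle F_{A\triangle R}1_{\mathcal E}\rangle
=(-1)^{\#\{l:\,v_l\in U\}}\Big\langle F_A1_{\mathcal E}\prod_{l\in R}q_{v_l}\Big\rangle .
\end{equation}

Draw the interfaces separating open bonds from the duals of closed bonds, as in the loop representation of planar percolation. They are disjoint simple curves, closed or doubly infinite. Each corner of the lattice is crossed exactly once, at its midpoint. Between consecutive corners an interface either runs beside an open bond and crosses its dual, or runs beside the dual of a closed bond and crosses that bond.

We distinguish three cases according to $q$. In the first two we partition further into countably many events on which $R$ and $U$ are fixed.

\emph{Case 1: some interface crosses two marked corners.} Choose $R=\{j,k\}$, $j<k$, and an interface arc $I$ from $c_j$ to $c_k$ that crosses no other marked corner. Beside $I$ run an open walk $\pi$ from $v_j$ to $v_k$, and a dual walk $\delta$ from $f_j$ to $f_k$ that uses only closed bonds. Modulo 2, $\delta+\Gamma_R$ is a dual cycle, so it equals $\partial U$ for a finite $U$. Thus (\ref{eq:switch}) applies.

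We count intersections with multiplicity, modulo 2. We have $q_{v_j}q_{v_k}=(-1)^{|\pi\cap\Gamma|}$ and $1_U(v_j)+1_U(v_k)\equiv|\pi\cap\Gamma_R|$. So the total sign in (\ref{eq:switch}) is $(-1)^r$, where
\[
r=\#\{l\notin R:v_l\in U\}+|\pi\cap\Gamma_{R^c}| .
\]

To find $r$, truncate the teeth above all marked corners. Close $I$ by an arc $I'$ that runs along $c_j$ almost to the comb, follows the upper side of the truncated comb at a small distance, and returns along $c_k$. The arc $I'$ avoids $\Gamma_{R^c}$ and crosses exactly those $c_l$ with $j<l<k$, once each.

The curve $I+I'$ can be deformed, without passing a site, to a dual walk equal to $\delta+\Gamma_R$ modulo 2. So $U$ is the set of sites around which it winds an odd number of times. The chain $\Gamma_{R^c}+\sum_{l\notin R}c_l$ has boundary $\sum_{l\notin R}v_l$. Counting its crossings with $I+I'$ gives
\[
\#\{l\notin R:v_l\in U\}\equiv|\pi\cap\Gamma_{R^c}|+(k-j-1).
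\]
Hence $r\equiv k-j-1$. The coefficients of $A$ and $A\triangle R$ in (\ref{eq:id}) differ by the factor $(-1)^{j+k}$, so their contributions cancel.

\emph{Case 2: Case 1 fails, and a closed interface crosses one marked corner.} Let $U$ be the set of sites inside it, so that $\partial U$ contains no open bond. The duals of the closed bonds have odd degree exactly at the faces occurring an odd number of times among the $f_l$, and none of them crosses the interface. Hence an even number of the $f_l$ lie inside. Therefore an odd number of the $v_l$ lie inside. By (\ref{eq:switch}) with $R=\emptyset$, every term contributes zero.

\emph{Case 3: the marked corners lie on $n$ distinct infinite interfaces.} Take a square $B$ containing the marked corners and the bonds of $\Gamma$. After their last exits from $B$, the interfaces give $2n$ disjoint rays, which cut the exterior into $2n$ sectors. An infinite open walk runs beside each ray, in an adjacent sector. So at least $n\ge4$ sectors contain infinite open paths. Outside $B$ a bond is open exactly when $q_e=1$, and open bonds cross no ray. By thinness this case has probability zero.
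\end{pf}

\subsection{Four pure states are impossible}

\begin{pf}[Proof of Theorem \ref{thm:three}]
By Lemma~\ref{lem:thin}, all pairs $(\rho_a,\rho_b)$, including those with $a=b$, are a.s.\ thin. Suppose that with positive probability no two of the four states agree up to sign.

\emph{Step 1: alternating forms.} Let $V$ be the real vector space with the ordered corners as orthonormal basis. Put $\Psi(c\wedge c')=\Psi_{\{c,c'\}}$ for $c<c'$, and extend linearly to $\Lambda^2V$. Define alternating forms
\[
G_a(x,y)=\rho_a(\Psi(x\wedge y)),\qquad \Delta_a=G_a-G_0 .
\]
For $A=\{c_1<\dots<c_4\}$, Lemma~\ref{lem:id} reads
\begin{equation}\label{eq:four}
\rho_a(\Psi_A)+\rho_b(\Psi_A)=(G_a\wedge G_b)(c_1,c_2,c_3,c_4).
\end{equation}
It follows that $(G_a-G_b)\wedge(G_a-G_b)=0$ for all $a,b$, and hence
\begin{equation}\label{eq:wedge}
\Delta_a\wedge\Delta_b=0\qquad(1\le a,b\le3).
\end{equation}

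Suppose the teeth supporting $x,x'\in V$ lie strictly to the left of those supporting $y,y'\in V$. On basis vectors the two sets $\Gamma$ are then disjoint, so (\ref{eq:four}) with $a=b$ gives
\begin{equation}\label{eq:cov}
-\mathrm{Cov}_{\rho_a}\big(\Psi(x\wedge x'),\Psi(y\wedge y')\big)
=G_a(x,y)G_a(x',y')-G_a(x,y')G_a(x',y).
\end{equation}

\emph{Step 2: linear independence.} The four states, symmetrized under spin reversal, are mutually singular on our event. So the $\rho_a$ are linearly independent as functionals on the even functions of the spins in some finite square. By translation invariance, with positive probability this holds for a square in $\mathbb H$. We claim that $\Delta_1,\Delta_2,\Delta_3$ are then linearly independent.

Otherwise there is a nontrivial linear combination $\lambda$ of the $\rho_a$ with $\lambda(\Psi_A)=0$ for $|A|=0,2$. By linearity, (\ref{eq:id}) holds for the pair $(\rho_0,\lambda)$. Induction on $|A|$ gives $\lambda(\Psi_A)=0$ for all even $A$. For a bond $vw$ in $\mathbb H$ and an adjacent face $f$, we have $S_vS_w=\Psi_{\{(v,f),(w,f)\}}$. Taking symmetric differences, every even product of spins in $\mathbb H$ is some $\Psi_A$. This contradiction proves the claim.

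\emph{Step 3: distant blocks.} Given a constant $M$, call the span $Y$ of a finite set of corners \emph{good} if
\begin{itemize}
\item the Gram matrix of $\Delta_1|_Y,\Delta_2|_Y,\Delta_3|_Y$ has least eigenvalue at least $1/M$, and
\item $\|\Psi_{\{c,c'\}}\|_\infty\le M$ for all corners $c\ne c'$ in $Y$.
\end{itemize}
By Step 2, there are deterministic $X$ and $M$ such that $X$ is good with positive probability. By Poincar\'e recurrence, we can fix a realization in which $X$ and infinitely many of its translates $Y$ to the right are good.

On each such space, identify forms with vectors or bivectors by the Euclidean structure. Let $\mathcal L_Y\subset\Lambda^2Y$ be the span of the $\Delta_a|_Y$. For $b\in\mathcal L_Y$ we have $\|\Psi(b)\|_\infty\le C\max_a|\Delta_a(b)|$, uniformly over good translates. By (G1) and (\ref{eq:cov}),
\begin{equation}\label{eq:minor}
G_a(x,y)G_a(x',y')-G_a(x,y')G_a(x',y)\longrightarrow0\qquad(0\le a\le3)
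\end{equation}
as $Y$ recedes, provided that $x,x'\in X$ are fixed, $y\wedge y'\in\mathcal L_Y$, and the numbers $\Delta_b(y,y')$ stay bounded. We do not need the individual entries in (\ref{eq:minor}) to be bounded.

By (\ref{eq:wedge}), each of $\Delta_1,\Delta_2,\Delta_3$ is a wedge of two linear forms, and the three corresponding planes in $V^*$ meet pairwise in lines. Three such planes either lie in a three-dimensional space or share a line. We exclude both possibilities.

\emph{Step 4: the planes lie in a three-dimensional space.} Choose a basis $u_0,u_1,u_2$ of that space with $\Delta_1=u_0\wedge u_1$ and $\Delta_2=u_0\wedge u_2$. The three $\Delta_a$ span all the $u_i\wedge u_j$, and the $u_i$ remain independent on every good space. Let $y_0,y_1,y_2$ be their dual basis in the span of the $u_i|_Y$. Define $x_0,x_1,x_2\in X$ likewise. Then (\ref{eq:minor}) applies to every $2\times2$ minor of the matrices $(G_a(x_i,y_j))$.

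Let $g$ be this matrix for $a=0$. For $a=1,2$ the matrix is obtained from $g$ by adding $1$ to the entry $(0,a)$ and $-1$ to the entry $(a,0)$. Let $D_a(ij,kl)$ be the resulting change in the minor with rows $i,j$ and columns $k,l$. Then
\[
D_1(01,01)=1+g_{01}-g_{10},\qquad D_2(02,01)=g_{01},\qquad D_2(01,02)=-g_{10}.
\]
These cannot all tend to zero.

\emph{Step 5: the planes share a line.} Write $\Delta_a=u\wedge v_a$, with $v_0=0$. The forms $u,v_1,v_2,v_3$ are independent on every good space. Let $E=\{w\in\R^4:w_0+\dots+w_3=0\}$.

Let $y$ be the multiple of $u|_Y$ with $u(y)=1$. For $w\in E$, let $y(w)$ be the vector in the span of $u|_Y$ and the $v_a|_Y$ such that
\[
u(y(w))=0,\qquad v_a(y(w))=w_a-w_0 .
\]
Then $y\wedge y(w)\in\mathcal L_Y$ and $\Delta_a(y,y(w))=w_a-w_0$. Define $x$ and $x(w)$ in $X$ likewise.

Since $G_a=G_0+u\wedge v_a$, the bilinear form $d(w,w')=G_a(x(w),y(w'))$ does not depend on $a$. Moreover,
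\[
G_a(y,x(w))=z_a\cdot w,\qquad G_a(x,y(w'))=z_a'\cdot w'
\]
for vectors $z_a,z_a'\in E$ with $z_a-z_b=z'_a-z'_b=e_a-e_b$, where $e_0,\dots,e_3$ is the standard basis of $\R^4$. Put $\alpha_a=G_a(x,y)$. By (\ref{eq:minor}), for a sufficiently distant $Y$ there is $\epsilon<1/4$ such that, in operator norm,
\[
\|\alpha_ad+z_a\otimes z_a'\|\le\epsilon\qquad(0\le a\le3).
\]

Choose $b$ with $|\alpha_b|$ maximal. Eliminating $d$ gives $\|z_a\otimes z'_a-\theta_az_b\otimes z'_b\|\le2\epsilon$ for some $|\theta_a|\le1$. Let $\Pi$ be the orthogonal projection onto $z_b^\perp$. Applying it to the first factor gives
\[
|\Pi(e_a-e_b)|\,|z'_a|\le2\epsilon .
\]
The three vectors $e_a-e_b$, $a\ne b$, have length $\sqrt2$ and mutual angles $60^\circ$. At most one of them makes an angle below $30^\circ$ with any given line. So two of them satisfy $|\Pi(e_a-e_b)|\ge1/\sqrt2$. The two corresponding vectors $z'_a$ have length at most $2\sqrt2\,\epsilon$ and are at distance $\sqrt2$. This forces $\epsilon\ge1/4$, a contradiction. The first assertion is proved.

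\emph{Step 6: phases.} Let $Q_0,\dots,Q_3$ be phases of one network. Given $(\xi,J)$, draw $\rho_a$ from the pure-state decomposition of $Q_a(\,\cdot\,|\xi,J)$, independently for each $a$. The joint law is translation invariant. For $\rho_a$-almost every $S$, the spatial averages of $(\xi,J,S)$ converge to $Q_a$. Hence $\rho_a=\pm\rho_b$ implies $Q_a=\pm Q_b$. Finally, the pair $\pm Q$ retrieves at most one pattern.
\end{pf}

\subsection{A network that retrieves three patterns}

The construction uses the repeated subdivision of triangles that defines Apollonian networks \cite{Apollonian}. There are six nonconstant triples of spins. The map
\begin{equation}\label{eq:maj}
(s_1,s_2,s_3)\mapsto\big(s_1,s_2,-\mathrm{sgn}(s_1+s_2+s_3)\big)
\end{equation}
permutes them and commutes with spin reversal. Indeed, it fixes a nonconstant triple with $s_1=s_2$, and otherwise it reverses $s_3$. So if a spin placed inside a nonconstant triangle opposes the majority, each of the three new triangles retains all the information in the old one.

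\begin{pf}[Proof of Theorem \ref{thm:sharp}]
By rescaling the interactions we may take $\beta=1$.

\emph{Step 1: a divider.} Take three vertices $A_1,A_2,A_3$ at the corners of a triangle. Join a central vertex $O$ to them with interactions $-10$. In each of the regions $OA_1A_2$ and $OA_1A_3$, join a new vertex to the three corners with interactions $-1$. This creates six small triangular regions, of which we select four.

Inside each selected region, attach a leaf, called an \emph{output}, to each corner. Outside, attach a leaf $A_s'$ to each $A_s$. Replace every vertex of degree above three by a planar tree of maximal degree three. Give the leaf bonds and the tree bonds interaction $100$.

For fixed spins at the $A'_s$ the ground state is unique. It satisfies all bonds of strength $100$, and each inserted vertex opposes the majority of its three corners. Multiply all interactions by $\kappa\ge1$. The ground state then has probability at least $1-Ce^{-\kappa}$.

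The partition function is a positive even function of the three fixed spins. It is therefore proportional to $\exp(\sum_{s<t}\kappa_{st}S_{A'_s}S_{A'_t})$, with $|\kappa_{st}|\le C\kappa$. Cancel this factor by joining the $A_s'$ in an outer triangle with interactions $-\kappa_{st}$. Finally, attach to each $A'_s$ an outer leaf, called an \emph{input}, with interaction $\kappa$.

The resulting planar graph $\mathcal D(\kappa)$ has maximal degree four and two properties.
\begin{itemize}
\item[(a)] Its partition function does not depend on the input spins.
\item[(b)] For a nonconstant input $s$, the four output triples equal $\pi_1(s),\dots,\pi_4(s)$ with probability at least $1-Ce^{-\kappa}$. By (\ref{eq:maj}), each $\pi_r$ permutes the nonconstant triples and commutes with reversal.
\end{itemize}

\emph{Step 2: drawing it in the lattice.} A bond of strength $\kappa'$ may be replaced by a path of $\ell$ bonds with $\prod_e\tanh J_e=\tanh\kappa'$. Summing over the inner spins recovers the original weight up to a constant. If the $|J_e|$ are equal, then $|J_e|\le|\kappa'|+\frac12\log(2\ell)$.

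Call the sites $2$, $4$ and $6$ steps to the right of the lower left corner of a lattice square its \emph{terminals}. Put $L_0=8$. For a large constant $c$, we can draw $\mathcal D$ with nonintersecting lattice paths in a square of side $2L_0+c$, avoiding four square holes of side $L_0$ placed in a $2\times2$ array. The inputs are the terminals of the large square, and the outputs are the terminals of the holes. The paths meet the boundaries of these squares nowhere else.

Cut this drawing along two horizontal and two vertical lines through the holes, the vertical ones passing to the right of the terminals of those holes. Inserting rows and columns at the cuts gives a drawing with sides $2L+c$ and $L$ for every $L\ge L_0$, with paths of length $O(L)$.

Let $L_k=2L_{k-1}+c$, so that $L_k\asymp2^k$. Let $\mathcal N_0$ be a square of side $L_0$ with zero interactions. Let $\mathcal N_k$ be the drawing of $\mathcal D(\kappa_0+k)$ with a copy of $\mathcal N_{k-1}$ in each hole, and with zero interactions on unused bonds.

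The paths of level $k$ occupy a fraction $O(2^{-k})$ of $\mathcal N_n$ and carry interactions $O(\kappa_0+k)$. So the interactions have exponential tails, uniformly in $n$. The $4^n$ copies of $\mathcal N_0$ have density bounded below.

\emph{Step 3: three states.} Let $\gamma_1,\gamma_2,\gamma_3$ be the Gibbs measures on $\mathcal N_n$ with inputs
\[
s^1=(-,+,+),\qquad s^2=(+,-,+),\qquad s^3=(+,+,-).
\]
By (a) and induction, the partition function of each $\mathcal N_k$ is independent of its inputs. So the terminal triples form a Markov chain down the levels, with transitions as in (b).

For each copy of $\mathcal N_0$ there is thus a permutation $\pi$, commuting with reversal, such that its terminals equal $\pi(s^a)$ with $\gamma_a$-probability at least $1-C'e^{-\kappa_0}$. The matrix with rows $\pi(s^a)$ has determinant $\pm4$. Fix $\kappa_0$ so large that $|\det(\gamma_a(S_{t_b}))|\ge2$ for the terminals $t_1,t_2,t_3$ of every copy.

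By (G3) we obtain an invariant limit law of $(J^0,\gamma_1,\gamma_2,\gamma_3)$. Under it, the same inequality holds at $t_b=(2b,0)$ with positive probability. Draw pure states $\rho_a$ independently from the decompositions of the $\gamma_a$. The determinant is multilinear, so $\det(\rho_a(S_{t_b}))\ne0$ with positive probability. Pass to an ergodic component of $\zeta=(J^0,\rho_1,\rho_2,\rho_3)$ that keeps this property and a finite exponential moment.

The random variables $M_a=\rho_a(S_0)$ are linearly independent in $L^2$, since a linear relation among them would hold at every site.

\emph{Step 4: storing the patterns.} Choose linear combinations $\phi_\mu$ of the $M_a$ with $[\phi_\mu M_a]=m\delta_{\mu a}$, where $m>0$ is so small that $|\phi_\mu|\le1/3$. Let $\phi_\mu(i)$ denote their translates. Take uniformly random patterns independent of $\zeta$, and conditionally independent signs $\eta_i$ with means $\sum_\mu\phi_\mu(i)\xi_i^\mu$. The learning rule is
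\[
J_{ij}=\eta_iJ^0_{ij}\eta_j .
\]

Sample $\hat S$ from $\rho_a$ and put $S_i=\eta_i\hat S_i$. This defines an equilibrium $Q_a$ with
\[
m^\mu(Q_a)=[\xi_0^\mu\eta_0M_a]=[\phi_\mu M_a]=m\delta_{\mu a}.
\]
The pair $(\zeta,\hat S)$ is ergodic, because $\zeta$ is ergodic and $\rho_a$ is tail trivial. The law $Q_a$ is a factor of the product of this pair with an i.i.d.\ field, so it is a phase.
\end{pf}

\subsection{Finite networks with arbitrary interactions}

\begin{corollary}\label{cor:any}
Fix $T>0$, $p$ and $C$, and take $p$ independent uniformly random patterns. For each $n$, choose the interactions on the bonds meeting $\Lambda_n$ by any rule with $\sum_e[|J_e|]\le CN$. For each $\mu$, choose any boundary condition, depending on the patterns and interactions, and let $r_n^\mu$ be the thermal and disorder average of $m_{\Lambda_n}^\mu$ under it. Then
\[
\limsup_{n\to\infty}\sum_{\mu=1}^p(r_n^\mu)^2\le3 .
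\]
\end{corollary}

\begin{pf}
Apply (G3) jointly to the $p$ Gibbs measures, and decompose a limit law into ergodic components. Almost every component is a network with uniformly random patterns, together with $p$ equilibria $Q_\mu$. By Theorem~\ref{thm:three}, the overlaps of its phases lie in a set $\{\pm m_1,\pm m_2,\pm m_3\}$. Bessel's inequality gives $|m_a|\le1$. Each $Q_\mu$ is a mixture of phases, so
\[
\sum_\mu Q_\mu(\xi_0^\mu S_0)^2\le\sum_\mu\max_a(m_a^\mu)^2\le3 .
\]
Average over the components and use Jensen's inequality.
\end{pf}

\section{Analysis of the Hebbian system}\label{sec:hebb}

\begin{theorem}\label{thm:hebb}
Consider the Hebbian network with $p\ge2$, $K\ge0$ and $T>0$. Every phase has $|m^1|=\dots=|m^p|$, so no pattern is retrieved. If $K\le K_c$, every phase has $m=0$.
\end{theorem}

\subsection{The case of $p=1$}

The substitution $S_i\to\xi_i^1S_i$ gives the ferromagnetic Ising model. As noted in \cite{Koyama}, the pattern is therefore retrieved for $T<1/K_c\approx2.27$. With Theorem~\ref{thm:hebb}, this shows that the capacity is one.

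\subsection{The case of $p\ge4$}

Permutations of the patterns preserve their law and the interactions, so they map phases to phases. For $K\le K_c$ the same holds for reversals of individual patterns.

Suppose that a phase violates Theorem~\ref{thm:hebb}. If $K\le K_c$, the signed permutations of its nonzero overlap vector span $\R^p$. If $K>K_c$, the nonconstant vector $(|m^\mu|)$ has at least $p$ distinct permutations. In both cases,
\begin{equation}\label{eq:orbit}
\text{there are $p$ phases with nonzero overlaps of equal length, distinct up to sign.}
\end{equation}
For $p\ge4$ this contradicts Theorem~\ref{thm:three}.

\subsection{The case of $p=3$}

Suppose again that the theorem fails. By (\ref{eq:orbit}) and Theorem~\ref{thm:three}, there are exactly six phases $\pm Q_1,\pm Q_2,\pm Q_3$. Their overlaps $\pm m_a$ are distinct and have equal length. We write $H_\xi$ for the Hamiltonian with patterns $\xi$. The pattern law has finite energy, so almost sure statements remain valid after any finite change of $\xi$.

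\emph{Step 1: each phase is a single pure state.} Given $\xi$, independently draw two pure states $\rho,\rho'$ from $Q_a$, and one from each of the other two phases among $Q_1,Q_2,Q_3$. By Theorem~\ref{thm:three}, two of these four agree up to sign. Their overlaps leave only the possibility $\rho=\rho'$. Hence $\rho_a^\xi=Q_a(\,\cdot\,|\xi)$ is a.s.\ pure.

\emph{Step 2: local changes of the patterns.} We claim that a.s., whenever $\xi'$ differs from $\xi$ at finitely many sites,
\begin{equation}\label{eq:local}
\rho_a^{\xi'}(f)=\frac{\rho_a^\xi\big(fe^{-\beta(H_{\xi'}-H_\xi)}\big)}{Z_a(\xi,\xi')},
\qquad Z_a(\xi,\xi')=\rho_a^\xi\big(e^{-\beta(H_{\xi'}-H_\xi)}\big).
\end{equation}

Let $\gamma_n^\xi$ be the free-boundary Gibbs measure in a uniformly chosen translate $\Lambda$ of $\Lambda_n$ containing the origin, tilted by $\exp(h_nN\,m_a\cdot m_\Lambda)$ with $h_n=n^{-1/2}$. The marginal of $\rho_a^\xi$ on $\Lambda$ has density at most $e^{Cn}$ with respect to the untilted free measure. Convexity in the field and Jensen's inequality give
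\[
[\gamma^\xi_n(m_a\cdot m_\Lambda)]\ \ge\ \frac{[\log\rho_a^\xi(e^{h_nN\,m_a\cdot m_\Lambda})]-Cn}{h_nN}\ \ge\ |m_a|^2-o(1).
\]
The only mixture of the six phases with $m_a\cdot m\ge|m_a|^2$ is $Q_a$.

By (G3), every limit law of $(\xi,\gamma^\xi_n)$ therefore describes a random Gibbs measure whose mean given $\xi$ is $\rho_a^\xi$. By purity, that random measure equals $\rho_a^\xi$. So $\gamma_n^\xi\to\rho^\xi_a$ in probability. By finite energy, the same holds with $\xi$ set to prescribed values on a finite set. For $\gamma_n^\xi$, Eq.~(\ref{eq:local}) holds up to $O(h_n)$ once the changed bonds lie in $\Lambda$. The claim follows.

\emph{Step 3: the phases respond equally.} This step is the argument of Aizenman and Wehr \cite{AW}. Put $D=\log(Z_1/Z_2)$. By (\ref{eq:local}),
\[
D(\xi,\xi'')=D(\xi,\xi')+D(\xi',\xi'').
\]
If $\xi'=\xi$ outside $\Lambda_n$, then $|D(\xi,\xi')|\le Cn$. Indeed, both $\log Z_a$ are within $O(n)$ of the logarithm of the ratio of free partition functions in $\Lambda_{n+1}$.

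Call a site even or odd according to the sum of its coordinates. Given the patterns $\xi_{\rm ev}$ at the even sites, those at the odd sites are independent. Let $W$ be the set of odd sites in $\Lambda_n$, and let $\xi^W$ be $\xi$ with a fixed value substituted on $W$. Put $\Phi=D(\xi^W,\xi)$.

Let $E_x$ denote the average over $\xi_x$ given the patterns at all other sites. For $x\in W$, the function $d_x=\Phi-E_x\Phi$ is the average of $D(\xi',\xi)$ over resamplings $\xi'$ at $x$. So it is bounded, translation covariant and independent of $n$. With the sites ordered lexicographically,
\[
\Phi_n:=[\Phi\,|\,\xi_{\rm ev},\xi_W]-[\Phi\,|\,\xi_{\rm ev}]=\sum_{x\in W}Y_{n,x},
\qquad Y_{n,x}=[d_x\,|\,\xi_{\rm ev},(\xi_y)_{y\in W,\,y\le x}],
\]
is a sum of uniformly bounded martingale differences.

Define $Y_x$ in the same way, conditioning on all odd $y\le x$. By martingale convergence, $Y_{n,x}-Y_x$ is small in $L^2$ when $x$ is far from the boundary of $\Lambda_n$. The pattern law is mixing, so the ergodic theorem gives $|W|^{-1}\sum_xY_{n,x}^2\to v:=[Y_x^2]$ in probability. By the martingale central limit theorem \cite{McLeish}, $\Phi_n/\sqrt{|W|}$ converges in law to a centered Gaussian of variance $v$. But $|\Phi_n|\le2Cn$, so this sequence is uniformly bounded, and $v=0$.

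Each $Y_{n,x}$ is a conditional expectation of $Y_x=0$, so $\Phi_n=0$. Thus $[d_x|\xi_{\rm ev},\xi_W]=\Phi_n-E_x\Phi_n=0$. Letting $n\to\infty$ gives $d_x=0$. For a change at $x$ alone we have $D(\xi,\xi')=d_x(\xi')-d_x(\xi)$. We conclude that a.s.
\begin{equation}\label{eq:equal}
Z_1(\xi,\xi')=Z_2(\xi,\xi')\quad\text{for all changes at finitely many odd sites.}
\end{equation}

\emph{Step 4: changes of the patterns isolate spin configurations.} Put $\epsilon_i=\xi^1_i\xi^2_i\xi^3_i$. The vector $\chi_i=\epsilon_i\xi_i$ takes four values, which we call \emph{colors}, and
\[
\xi_i\cdot\xi_j=\epsilon_i\epsilon_j(4\delta_{\chi_i\chi_j}-1).
\]
Let $\sigma_i=\epsilon_iS_i$ and $b=\beta/\sqrt3$. The even sites are the vertices of a tilted square lattice, whose \emph{cells} are centered at the odd sites. Summing over the spin at an odd site $x$ of color $\chi$ gives twice the weight
\[
w_x^\chi=\cosh\Big(b\sum_{j\sim x}(4\delta_{\chi\chi_j}-1)\sigma_j\Big).
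\]
Let $\mathcal W_x$ be the span of these four functions. By (\ref{eq:equal}) and linearity, $\rho_1^\xi$ and $\rho_2^\xi$ agree on every finite product $\prod_xg_x/w_x^{\chi_x}$ with $g_x\in\mathcal W_x$.

Let $R$ be a rectangle of cells and $\eta$ a spin configuration on its vertices. Call $\eta$ \emph{isolated} on $R$ if some product $\prod_{x\in R}g_x$ is nonzero exactly at $\pm\eta$. All these functions are even, so in that case
\begin{equation}\label{eq:atom}
\rho_1^\xi(\sigma|_R=\pm\eta)=\rho_2^\xi(\sigma|_R=\pm\eta).
\end{equation}
We need two properties of a single cell.

(i) \emph{If three of its spins are fixed, $\mathcal W_x$ restricts to all functions of the fourth spin $\sigma_4$.} Let $h(\chi)$ be the contribution of the three fixed spins to the sum in $w_x^\chi$. The $h(\chi)$ are odd integers with sum zero, and
\[
w_x^\chi\propto1+\sigma_4\tanh(bh(\chi))\tanh\big(b(4\delta_{\chi\chi_4}-1)\big).
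\]
If these four functions were proportional, $h$ would equal some $-k\ne0$ on three colors and $3k$ on $\chi_4$. We would then have $\tanh(bk)\tanh b=\tanh(3bk)\tanh3b$, which is false.

Call a cell \emph{active} for $\eta$ if its vertices have four distinct colors and the product of their spins in $\eta$ is $-1$.

(ii) \emph{Let $e,e'$ be adjacent sides of an active cell. Some $g\in\mathcal W_x$ is nonzero exactly at $\pm\eta$ and $\pm\eta'$, where $\eta'_e=\eta_e$ and $\eta'_{e'}=-\eta_{e'}$.} Here $\eta_e$ is the product of the two spins on $e$. To see this, let $1_j$ indicate that spin $j$ differs from all three others. Direct evaluation gives
\[
w_x^{\chi_j}-w_x^{\chi_k}=(\cosh6b-\cosh2b)(1_j-1_k).
\]
The four events $\{1_j=1\}$ correspond bijectively to the four values of $(\sigma_e,\sigma_{e'})$, which proves (ii).

Now $\eta$ is isolated on any $2\times2$ block of active cells. Go around the block and apply (ii) to each cell, with $e$ the side shared with the preceding cell and $e'$ the side shared with the following one. The product forces $\sigma_e=\eta_e$ on all four inner sides, and this excludes every $\eta'$.

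Next, suppose that $\eta$ is isolated on $R$, and add a row of cells along any one side of $R$. If the row contains an active cell, then $\eta$ is isolated on the larger rectangle. Indeed, apply (ii) to that cell with $e'$ the side shared with $R$. This fixes its two new spins. Then apply (i) to the other cells, moving away from it in both directions.

\emph{Step 5: the contradiction.} Start from a $2\times2$ block $R_0$ and add rows on the four sides in turn. This gives rectangles $R_n$ exhausting the tilted lattice, with row lengths $\ell_n$ growing linearly. Let $\mathcal E$ be the event that all cells of $R_0$ are active for $\sigma$ and that every added row contains an active cell.

There is a periodic assignment of colors and spins that makes every cell active. In the coordinates $(k,l)$ of the tilted lattice, color by the parities of $k$ and $l$, and take the spin $(-1)^{kl}$.

Given the patterns at odd sites, the colors at even sites are independent. Given $\xi$ and the odd spins, the even spins are independent. In both cases every value has probability at least some $\delta>0$. So under $Q_1$ the set of even sites matching the periodic assignment dominates independent site percolation of density $\delta^2$. A row of length $\ell$ contains at least $\ell/2$ cells with disjoint vertices. Harris's inequality gives
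\[
Q_1(\mathcal E)\ge\delta^{18}\prod_{n\ge1}\big(1-(1-\delta^8)^{\ell_n/2}\big)>0 .
\]

Fix a typical $\xi$ with $\rho_1^\xi(\mathcal E)>0$, and let $\bar\rho_a$ be $\rho^\xi_a$ symmetrized under reversal. By (\ref{eq:atom}), the marginals of $\bar\rho_1$ and $\bar\rho_2$ on the vertices of $R_n$ have total variation distance at most $1-\rho_1^\xi(\mathcal E)$, for every $n$. The same bound then holds on all even sites. It holds on all sites because the odd spins have the same conditional law under both measures. But $\bar\rho_1$ and $\bar\rho_2$ are mutually singular. This contradiction settles $p=3$.

\subsection{The case of $p=2$}

Put $\tau_i=\xi_i^1\xi_i^2$. Then $J_{ij}=\xi_i^1\xi_j^1(1+\tau_i\tau_j)/\sqrt2$ vanishes between different sign clusters of $\tau$. So every Gibbs measure has zero magnetization at each site of a finite cluster. Moreover,
\begin{equation}\label{eq:pm}
m^1\pm m^2=2\,Q\big(\xi_0^1S_0\,1_{\{\tau_0=\pm1\}}\big).
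\end{equation}

We show that $\tau$ is positively associated, by an argument familiar from Ashkin--Teller and six-vertex models (see, for example, \cite{GP}). In a square $\Lambda$ with plus boundary conditions, the probability that $\{\tau=1\}=A$ is proportional to $Z^+(A)Z(\Lambda\setminus A)$. Here $Z$ is the free Ising partition function with coupling $2K$ on the induced subgraph, and $Z^+$ also includes the bonds to the plus boundary. For $v\notin A$,
\[
\frac{Z^+(A\cup\{v\})}{Z^+(A)}
=2\Big\langle\cosh\Big(2K\sum_{j\sim v,\ j\in A\cup\Lambda^c}\xi^1_j\Big)\Big\rangle_A^+ .
\]
This is nondecreasing in $A$ by the Griffiths inequalities, and the same is true for $Z$. So both factors satisfy the FKG lattice condition. Hence $\tau$ is positively associated, in finite and then in infinite volume.

The law of $\tau$ is also invariant under all lattice symmetries, and ergodic under horizontal and vertical translations separately. Gandolfi, Keane and Russo \cite{GKR} proved that under these conditions infinite clusters of both signs do not coexist. By ergodicity, one fixed sign has a.s.\ only finite clusters. So one of the two quantities (\ref{eq:pm}) vanishes, and $|m^1|=|m^2|$.

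If $K\le K_c$, then $\tau$ and $-\tau$ have the same law. Neither sign percolates, and $m=0$. This completes the proof of Theorem~\ref{thm:hebb}.\hfill$\Box$

\subsection{Finite systems and dynamics}

The theorem also excludes a metastable memory whose lifetime grows with the size of the system.

\begin{corollary}\label{cor:dyn}
Consider the Hebbian network with $p\ge2$, $K\le K_c$ and $T>0$. For almost every $\xi$ the following hold, uniformly over boundary conditions on $\Lambda_n$.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is $c>0$ such that, for large $n$, the Gibbs probability of $\max_\mu|m^\mu_{\Lambda_n}|\ge\epsilon$ is at most $e^{-cN}$.
\item[(b)] Under heat-bath dynamics with rate one per neuron, the expectation of $t^{-1}\int_0^t|m_{\Lambda_n}(s)|\,ds$ tends to zero as $n,t\to\infty$ in any manner. This is uniform over initial configurations, including the stored patterns.
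\end{itemize}
\end{corollary}

\begin{pf}
Fix $\xi$ whose spatial averages converge to the pattern law.

(a) Let $M$ be one of the $\pm m^\mu_{\Lambda_n}$, and let $\langle\cdots\rangle_h$ be the Gibbs average tilted by $e^{hNM}$. By (G2), (G3) and Theorem~\ref{thm:hebb}, $\langle M\rangle_h\to0$ uniformly over boundary conditions as $h\to0$ and $n\to\infty$. So for a small $h>0$ and all large $n$, convexity gives
\[
\log\langle e^{hNM}\rangle_0\le hN\langle M\rangle_h\le hN\epsilon/2 .
\]
Now apply Markov's inequality.

(b) We use Holley's entropy argument \cite{Holley}. Let $\gamma$ be the Gibbs measure, $f_s$ the density of the process with respect to $\gamma$ at time $s$, and $f_s^i$ this density with spin $i$ reversed. The relative entropy starts below $CN$. It decreases at rate at least $c\sum_i\gamma((\sqrt{f_s^i}-\sqrt{f_s})^2)$. The Cauchy--Schwarz inequality gives
\[
\frac1{Nt}\int_0^t\sum_i\gamma(|f_s^i-f_s|)\,ds\le C't^{-1/2}.
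\]
Hence every limit $Q$ of the laws averaged over space and time satisfies the single-site DLR equations, and is an equilibrium. All its ergodic components have zero overlap, so $Q(|m_{\Lambda_r}|)\to0$ as $r\to\infty$. Finally, $|m_{\Lambda_n}|$ is at most the spatial average of the translates of $|m_{\Lambda_r}|$, plus $O(r/n)$.
\end{pf}

\section{Conclusion}\label{sec:concl}

At positive temperature, the nearest-neighbor network on the square lattice has capacity one under the Hebb rule with Ising patterns, and three under the best translation-invariant ergodic rule. For $T>0$ this proves Koyama's assertion for $p\ge3$, decides his open case $p=2$, and measures exactly how much a change of rule can gain.

The bound depends on planarity, and does not follow from dimension or connectivity alone. Mester \cite{Mester} found the same distinction for percolation. On two layers $\Z^2\times\{0,1\}$, fix $p\ge3$. For each residue $a$ modulo $p$, join the rows $y\equiv a$ of one layer to the columns $x\equiv a$ of the other at their crossings. This gives $p$ disjoint ferromagnets of maximal degree three, each ordered at low temperature. Reversing one of them at a time gives $p$ pure states with linearly independent magnetizations. After a uniform random shift, Step 4 of the proof of Theorem~\ref{thm:sharp} then stores $p$ patterns.

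Two matters are not settled here. We do not know whether three patterns can be retrieved with uniformly bounded interactions. We also make no claim at $T=0$, where the definition of retrieval needs care: for $p=2$ each Hebbian pattern satisfies every nonzero bond and is an exact ground state, although it is retrieved at no positive temperature.

\end{document}
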